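# Identification of Probabilities from Several Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal studies of how a learner infers a probabilistic model usually give the learner a single data sequence. For a stationary ergodic source this looks harmless, since one sequence almost surely determines all the probabilities. We ask whether it is harmless: can more be identified in the limit from several independent sequences of the same source than from one? The answer depends on the mode of convergence. First, for almost sure identification every additional sequence helps. For each $k$ there is a class of computable mixing binary sources that is identified almost surely from $k+1$ sequences, while no algorithm with $k$ sequences has a success probability bounded away from zero. The technical tool is a construction of sources that temporarily imitate other sources. Second, for identification in probability two sequences are better than one, but no finite number is better than two. The technical tool is an inequality for the longest block length at which two empirical distributions agree. Both results have counterparts for statistical tests, with no computability restrictions.

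*Keywords:* learning, identification in the limit, computable measure, ergodic source, independent samples, consistency, absence of evidence

## I. Introduction

Probabilistic theories of perception and language acquisition treat the learner as recovering a source from its output. Vitányi and Chater [1] asked when this can be done exactly, given unlimited data and time. They gave positive answers for suitably enumerable classes of i.i.d. sources, ergodic Markov chains, and general computable measures. In each case the learner reads one infinite sequence.

Real learners often have more. A child hears several speakers, and an experimenter records several runs. With limited data the advantage is plain. Our question is whether any advantage remains in the limit, when a single speaker already supplies infinitely much data.

### A. Background: Why one sequence should suffice

If a source makes a random choice once and for all, then one sequence reveals only the alternative chosen, and further sequences obviously help. We therefore consider stationary ergodic sources. For these, the frequency of every word in one sequence almost surely converges to its probability. A second sequence has the same limiting frequencies and appears to be redundant.

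The learner, however, must act on finite initial segments, and does not know how fast the frequencies converge. This matters when learning exceptions, a motivating problem in [1]. A form that has not yet been heard may be ungrammatical, or the speaker may merely be avoiding it for the time being. A second speaker can settle the matter sooner. It is less clear that this changes what can be learned, since the learner could simply wait.

### B. Preview and examples

Suppose that each speaker avoids the $j$th grammatical form, for a very long initial period, with probability $\delta_j$. A learner who hears $k$ independent speakers receives misleading evidence about this form with probability $\delta_j^k$. If $\delta_j$ is about $j^{-1/k}$, then $\sum_j\delta_j^k$ diverges and $\sum_j\delta_j^{k+1}$ converges. So $k$ speakers mislead infinitely often, and $k+1$ speakers only finitely often. We show that no policy of waiting makes up for the missing speaker.

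Now ask only that the probability of a correct guess tend to one. A second speaker still enlarges what can be learned, but a third does not, for any class of ergodic sources. With two sequences the learner can look for the greatest level of detail at which their statistics agree. These statistics need not be accurate. They are, however, unlikely to make a rare event look common, and this is enough to simulate any finite number of speakers.

## II. The formal framework

### A. Preliminaries

Let $L\subseteq\mathcal N$ be a finite or countable alphabet. A *source* is a stationary ergodic measure $\mu$ on $L^\infty$. We write $\mu(w)$ for the probability that the sequence starts with the word $w$, and $\mu_t$ for the resulting distribution on $L^t$. The law of $k$ independent sequences is $\mu^k$. *Mixing* has its usual meaning in ergodic theory.

An *index* of $\mu$ is a program that, on every input $(w,r)$, halts with a rational number within $2^{-r}$ of $\mu(w)$. A source is *computable* if it has an index.

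A *$k$-learner* is a total computable function that at time $n$ receives the first $n$ symbols of each of $k$ sequences and outputs a natural number, its *guess*. An *$\infty$-learner* receives at time $n$ the first $n$ symbols of the first $n$ of infinitely many sequences. The sequences are always drawn independently from the same source.

**Definition 1.** A learner *succeeds* on its data if its guesses are eventually constant and equal to an index of the source. It identifies $\mu$ *almost surely* if it succeeds with probability one. It identifies $\mu$ *in probability* if the probability that the guess at time $n$ is an index of $\mu$ tends to one.

Let $\mathrm{AS}_k$ consist of the classes of computable sources all of whose members are identified almost surely by a single $k$-learner. Define $\mathrm{IP}_k$ in the same way for identification in probability. Both collections increase with $k$, and $\mathrm{AS}_k\subseteq\mathrm{IP}_k$.

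### B. Related work

By [1], for a c.e. or co-c.e. set of indices one can identify in the limit a measure for which the data are typical in the sense of Martin-Löf. Distinct computable ergodic measures have no typical sequence in common, so such classes of sources belong to $\mathrm{AS}_1$. On the other hand, the class of all computable Bernoulli measures is not identifiable, even with a fixed positive success probability [2]. The region in between is studied in [3], where identification in certain parametrized families is shown to be equivalent to identification of the parameters. Oracles are treated in [4]. All of these papers use one sequence.

Without computability restrictions, the question of what one ergodic sequence reveals in the limit is studied in [5]–[8]. Several independent samples are considered for universal coding in [9], where the asymptotic properties are the same as for one sample.

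The closest work is that of Yao [10]. Refuting a conjecture in [8], it shows that two families of ergodic processes may have a test that is consistent in probability but none that is consistent almost surely. Its counterexample uses independent slowly switching Markov chains whose probabilities of being on tend to zero and are not summable. Our lower bounds use this device too. Long-lived switches appear earlier in [11]. Corollary 1 below strengthens the separation in [10]: almost sure consistency can require any prescribed number of sequences while consistency in probability requires only one.

We also borrow self-describing classes from [12], a threshold argument from [2], and majority voting among programs from [13]. Comparing independent runs is a familiar convergence diagnostic in simulation [14]. To our knowledge, neither the strict hierarchy in the number of sequences nor its collapse at two has been shown before.

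### C. Results

We prove

$$\mathrm{AS}_1\subsetneq\mathrm{AS}_2\subsetneq\mathrm{AS}_3\subsetneq\cdots,\qquad \mathrm{IP}_1\subsetneq\mathrm{IP}_2=\mathrm{IP}_3=\cdots\subsetneq\mathrm{IP}_\infty .$$

Moreover, $\mathrm{AS}_2\not\subseteq\mathrm{IP}_1$, and $\mathrm{IP}_1\not\subseteq\mathrm{AS}_k$ for every finite $k$. This decides every inclusion among the collections with finite subscripts.

Section III shows that these effects are absent for Markov chains. Section IV treats almost sure identification (Theorem 1), and Section V identification in probability (Theorems 2 and 3). Section VI gives the statistical versions. The proofs are in the Appendix.

## III. I.I.D. Drawing and Markov Chains

An i.i.d. sequence can be dealt out into $k$ independent sequences. Almost the same is true of a run of a Markov chain.

**Proposition 1 (Markov Chains).** *Consider a class of computable stationary irreducible Markov chains on finite or countable state spaces, and let $k$ be finite. If the class is in $\mathrm{AS}_k$, then it is in $\mathrm{AS}_1$. If it is in $\mathrm{IP}_k$, then it is in $\mathrm{IP}_1$.*

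The learner deals out the excursions from the initial state. General ergodic sources offer no such points at which the past is forgotten.

## IV. Almost Sure Identification

Let $L=\{0,1\}$ and $w_s=10^s1$ for $s\ge1$. Think of $w_s$ as a sentence, and call $s$ an *exception* of $\mu$ if $\mu(w_s)=0$. Let $\ell(\mu)$ be the largest exception, when there is one. Give sentence $s$ the deadline

$$d(s)=s(s+2)2^{s+2}.$$

**Definition 2.** For $1\le k\le\infty$, the $k$-learner $A_k$ outputs at time $n$ the largest $s$ such that $d(s)\le n$ and $w_s$ occurs nowhere in the data received. If there is no such $s$, it outputs $0$.

A mixing binary source $\mu$ is *self-describing* if $\ell(\mu)$ exists and is an index of $\mu$. Let $\mathcal C_k$ be the class of self-describing sources on which $A_k$ converges to $\ell(\mu)$ almost surely. Let $\mathcal P$ be the class of those on which $A_1$ converges to $\ell(\mu)$ in probability.

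By definition, $\mathcal C_k\in\mathrm{AS}_k$ and $\mathcal P\in\mathrm{IP}_1$. The issue is whether some other learner can manage with fewer sequences.

**Theorem 1 (Every Sequence Counts).** *Let $k\ge1$ be finite. The class $\mathcal C_{k+1}\cap\mathcal P$ is identifiable almost surely from $k+1$ sequences, and in probability from one. For every $k$-learner and every $\epsilon>0$, it contains a source on which that learner succeeds with probability less than $\epsilon$.*

Thus one more sequence raises the success probability that can be guaranteed from zero to one. It also follows that $\mathcal P$ is in no $\mathrm{AS}_k$ with $k$ finite.

The proof runs as follows. We find a finite stage of a construction that forces the learner to settle on a guess with nearly the greatest probability that can be forced. We then fix the source so that the settled guesses are wrong. Finally, we let the source imitate, for long but finite periods, other sources that make the learner change its mind. All $k$ sequences join in infinitely many of these imitations. The learner is left with almost no chance of settling later.

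## V. Identification in Probability

**Theorem 2 (The Second Sequence Counts).**

(i) *No $1$-learner identifies all of $\mathcal C_2$ in probability.*

(ii) *For finite $k$, no $k$-learner identifies all of $\mathcal C_\infty$ in probability.*

Between these two gaps there are no others.

**Theorem 3 (Two Sequences Suffice).** *Let $L$ be finite or countable and let $k$ be finite. Every $k$-learner can be effectively transformed into a $2$-learner that identifies in probability every source that the original identifies in probability. If the original guesses converge in probability to a single index, then so do the new ones.*

No rate of convergence or mixing is assumed, either for the source or for the given learner. The algorithm is as follows. Given $n\ge2$ symbols of each of the sequences $x$ and $y$, put $h=\lfloor n/2\rfloor$. For $1\le t\le h$, let $F_t(x)$ be the empirical distribution of the $h$ words

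$$x_{i+1}\ldots x_{i+t},\qquad 0\le i<h.$$

With $\|F-F'\|=\sup_E|F(E)-F'(E)|$, define

$$\tau=\tau(x,y)=\max\{t\le h:\ \|F_t(x)-F_t(y)\|\le 1/t\}.\tag{1}$$

The value $t=1$ always qualifies. Compute the distribution of the old learner's guess on $k$ words drawn independently from $F_\tau(x)$, and combine these guesses by majority vote.

**Example 1.** The following calculation shows where the number two comes from. Suppose that each sequence spends a long time in one of several misleading regimes, the $i$th with probability $p_i$. A learner with $k$ sequences is deceived when all of them share a regime, which has probability $\sum_i p_i^k$. For $k=1$ this can equal one although every $p_i$ is small. For each fixed $k\ge2$ it is small exactly when $\max_i p_i$ is small. Thus all $k\ge2$ agree on whether a succession of such probabilities tends to zero. They need not agree on whether it is summable.

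## VI. Tests and Estimates

The self-reference in Definition 2 serves only to turn a statistical parameter into a program. In this section sources and procedures need not be computable. A *test* between two disjoint families of sources guesses at each time which family contains the source.

**Corollary 1 (Tests).**

(i) *For every finite $k$ there are two families of mixing binary sources that have an almost surely consistent test from $k+1$ sequences but none from $k$. They also have a test from one sequence that is consistent in probability.*

(ii) *There are two families of mixing binary sources that have an almost surely consistent test from two sequences, but no test from one sequence that is consistent in probability.*

We can also say exactly what finitely many sequences reveal in probability. Call a distribution $F$ on $L^t$ *$\epsilon$-plausible* for $\mu$ if

$$F(E)\le \mu_t(E)/\epsilon+1/t\qquad\text{for all }E\subseteq L^t.\tag{2}$$

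**Corollary 2 (Estimates).** *Let $f$ map a family of sources into a metric space. The following are equivalent.*

(a) *The value $f(\mu)$ can be estimated consistently in probability from some fixed finite number of sequences.*

(b) *It can be so estimated from two sequences.*

(c) *There are functions $g_t$ of distributions on $L^t$ such that, for every $\mu$ in the family and every $\epsilon>0$, we have $g_t(F)\to f(\mu)$ as $t\to\infty$, uniformly over the $F$ that are $\epsilon$-plausible for $\mu$.*

By Corollary 1(ii), these conditions are strictly weaker than finite observability from one sequence in the sense of [7].

## VII. Conclusion

One sequence determines an ergodic source, but it does not always allow the source to be identified in the limit when several would. A learner that must eventually stop making errors gains from every additional sequence. A learner that need only make errors increasingly unlikely gains from the second sequence, and from no further finite number.

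The separating sources are constructed for the purpose and have habits that persist on arbitrarily long time scales. We do not claim that human speakers behave in this way. They show that the number of independent informants is a resource that cannot, in general, be replaced by more data from one informant. The reduction to two sequences, in contrast, applies to every ergodic source.

## Appendix

### A. Computability and probability

Besides the ergodic theorem and the Borel–Cantelli lemmas, we use three standard facts.

*Recursion theorem* [15]. From a program for a total computable function $g$ and a number $m$, one can compute $e>m$ such that programs $e$ and $g(e)$ compute the same partial function. Iterating gives arbitrarily many such $e$.

*Lévy's lemma* [16]. Let $(\mathcal F_j)$ be a filtration and $K_j\in\mathcal F_j$. Almost surely, infinitely many $K_j$ occur if and only if $\sum_j\Pr(K_j\mid\mathcal F_{j-1})=\infty$.

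*Mixing* [17]. A stationary finite Markov chain with positive transition probabilities is mixing. So is the joint process of countably many independent mixing processes, and so is any measurable shift-commuting function of a mixing process. Mixing implies ergodicity.

### B. Sources with temporary exceptions

Let $U=(U_n)_{n\in\mathbb Z}$ be independent fair bits. A *ban process* is a stationary process $T=(T_n)_{n\in\mathbb Z}$ of sets of positive integers, independent of $U$. Whenever $U_n\ldots U_{n+s+1}=w_s$ and $s\in T_n$, overwrite these $s$ zeros by ones. Call the result $X$, and let $\mu_T$ be the law of $X_1X_2\ldots$.

The maximal runs of zeros in $X$ are exactly the surviving runs of $U$. Hence

$$w_s\text{ occurs in }X\text{ at }n\iff w_s\text{ occurs in }U\text{ at }n\text{ and }s\notin T_n.\tag{3}$$

In particular, $\mu_T(w_s)=2^{-s-2}\Pr(s\notin T_1)$. By considering $s2^{s+2}$ disjoint windows of length $s+2$ we also get

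$$\Pr(w_s\text{ does not occur in }U_1\ldots U_{d(s)})\le\exp(-s).\tag{4}$$

A ban process is *simple* if $T_n$ is a finite set determined by the state at time $n$ of a stationary finite Markov chain with positive rational transition probabilities. Constant processes are included. Combining finitely many independent chains of this kind gives another such chain. For simple $T$, the source $\mu_T$ is mixing. Its word probabilities are rational and computable from a description of $T$, because each output symbol depends on a bounded window of $(U,T)$.

Say that a simple $T$ is *capped at $e$* if always $e\in T_n\subseteq[1,e]$. Then $\ell(\mu_T)=e$. By (3) and (4), almost surely every $w_s$ with $s>e$ occurs, and all but finitely many occur by their deadlines. So every $A_k$ converges to $e$ almost surely. If $e$ is also an index of $\mu_T$, we call $\mu_T$ a *basic source*. Basic sources belong to $\mathcal P$ and to every $\mathcal C_k$.

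**The construction.** Fix computable sequences of integers $M_j\ge1$ and rationals $0<\delta_j\le\frac12$ with $M_j\delta_j\le1$. Start from a simple $T^0$ capped at $e$, and put $b_0=m_0=e$. At stage $j\ge1$ we have a simple $T^{j-1}$ whose values are subsets of $[1,m_{j-1}]$. Every process introduced below is independent of $U$ and of all those introduced before it.

1. Choose a time $N_j\ge j$, a number $b_j>m_{j-1}$, and simple ban processes $B^{j,1},\ldots,B^{j,M_j}$, called *options*. The options must use pairwise disjoint sets of integers in $(m_{j-1},b_j]$. Each application specifies these choices.

2. Let $J_j$ be the integer interval $[-b_j,N_j+d(b_j)]$. Introduce a stationary *switch* $Z^j$. It takes each value $1,\ldots,M_j$ with probability $\delta_j$, and the value $0$ with the remaining probability, if any. At each time it is redrawn from this distribution with probability $2^{-j}/|J_j|$, and otherwise it keeps its value.

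3. With $B^{j,0}_n=\varnothing$, define the simple process
$$T^j_n=T^{j-1}_n\cup B_n^{j,Z^j_n}.$$

4. Choose $m_j>b_j$ so large that $(N_j+m_j)2^{-m_j}\le2^{-j}$ and that, with $\mu_{T^j}$-probability greater than $1-2^{-j}$, every $w_s$ with $e<s\le b_j$ occurs in the first $m_j$ symbols.

Each $s>e$ is banned with probability at most $\frac12$. Thus the ergodic theorem shows that $m_j$ exists, and it can be found by search.

Finally put $T_n=\bigcup_jT^j_n$ and $\mu=\mu_T$. Let $X$ be the output made from $U$ and $T$. For $i\ge1$, let $X^{j,i}$ be the output made from the same $U$ and $T^{j-1}\cup B^{j,i}$. Note that $X^{j,i}$ is independent of $Z^j$.

**Lemma 1.**

(a) *The source $\mu$ is mixing, $\ell(\mu)=e$, and $\mu(w_s)\ge2^{-s-3}$ for $s>e$.*

(b) *There is an event $G_j$ of probability at least $1-2^{1-j}$ on which, if $Z^j_0=i\ge1$, the sequences $X$ and $X^{j,i}$ agree on $[1,N_j]$.*

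(c) *If $|w|\le j$, then $|\mu(w)-\mu_{T^j}(w)|\le2^{1-j}$. Hence an index of $\mu$ can be computed from $T^0$ and an algorithm making the choices in step 1.*

*Proof.* Part (a) follows from Appendix A and (3).

Let $G_j$ be the event that $Z^j$ is constant on $J_j$ and that no run of more than $m_j$ zeros of $U$ meets $[1,N_j]$. The first condition fails with probability at most $2^{-j}$. If the second fails, then one of $N_j+m_j$ windows of length $m_j+1$ consists of zeros. By step 4 this too has probability at most $2^{-j}$.

We have $T_n\cap[1,m_j]=T^j_n$. So on $G_j$ the outputs made from $T$ and $T^j$ agree on $[1,N_j]$, which proves (c). The switch $Z^j$ affects only runs of length at most $b_j$. If such a run meets $[1,N_j]$, then the one preceding it has its position in $J_j$. This proves (b). ∎

**Lemma 2.** *On data from $\mu$:*

(a) *if $k$ is finite and $\sum_jM_j\delta_j^k<\infty$, then $A_k$ converges to $e$ almost surely;*

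(b) *if $M_j\delta_j\to0$, then $A_1$ converges to $e$ in probability;*

(c) *$A_\infty$ converges to $e$ almost surely.*

*Proof.* Take $k$ independent copies of all the processes. Call $s$ *late* if $w_s$ occurs in none of the $k$ outputs by time $d(s)$. Let $E_j$ be the event that some $s\in(b_{j-1},b_j]$ is late. We claim that

$$\Pr(E_j)\le k\sum_{b_{j-1}<s\le b_j}\exp(-s)+k2^{-j}+M_j\delta_j^k.\tag{5}$$

Outside an event of this probability, three things hold. Every copy of $U$ contains each of these $w_s$ by its deadline, by (4). Every copy of $Z^j$ is constant on $J_j$. The copies of $Z^j_0$ do not all have the same nonzero value. Since $s$ is used by at most one option, some copy does not ban $s$ anywhere in $J_j$. By (3), $s$ is not late. This proves (5).

(a) By (5) and Borel–Cantelli, almost surely only finitely many $s$ are late. Every $w_s$ with $s>e$ eventually occurs, by ergodicity, and $w_e$ never occurs. Hence the guess is eventually $e$.

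(b) Let $k=1$ and $d(m_{j-1})\le n<d(m_j)$ with $j\ge2$. A guess other than $e$ at time $n$ is some $s\in(e,m_j]$ such that $d(s)\le n$ and $w_s$ has not occurred. The case $s\le b_{j-1}$ has probability less than $2^{1-j}$, by step 4 and (3), since $n\ge m_{j-1}$. Otherwise $E_j\cup E_{j+1}$ occurs. The probability of this tends to zero by (5).

(c) For $s>e$, the probability that none of the first $d(s)$ sequences starts with $w_s$ is at most $\exp(-d(s)2^{-s-3})\le\exp(-s)$. Conclude as in (a). ∎

For $k$ independent copies of the construction, let $H_j$ be the event that all copies of $Z^j_0$ have the same nonzero value. These events are independent, and $\Pr(H_j)=M_j\delta_j^k$.

### C. Proofs of the Theorems

**Proof of Proposition 1.** Condition on $x_1=a$, where $\mu(a)>0$. The chain is positive recurrent, so its successive excursions from $a$ are i.i.d. with finite mean length. Deal them in rotation into $k$ piles and concatenate each pile. The resulting sequences have the law $\mu^k$ conditioned on all sequences starting at $a$. This law is at most $\mu(a)^{-k}\mu^k$.

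The first $t$ symbols of every pile are determined by the first $kt$ excursions. Take $t=\lfloor\sqrt n\rfloor$. By the strong law of large numbers, almost surely these excursions are complete at time $n$ for all large $n$. When they are, output the given learner's guess at time $t$ on the piles. Otherwise output $0$.

The bound on the law preserves both null events and error probabilities tending to zero. Averaging over $a$, with dominated convergence, gives both assertions. ∎

**Proof of Theorem 1.** Only the last assertion needs proof. Fix a $k$-learner $\Lambda$ and put $\eta=\epsilon/2$. Let $S_{n,N}$ be the set of data on which its guesses at times $n,\ldots,N$ are equal, and let $S_n=\bigcap_{N\ge n}S_{n,N}$.

For a simple $T$ whose values are subsets of $[1,m]$, define

$$q(T,m,n)=\inf_B\ \mu_{T\cup B}^k(S_n),$$

where $B$ ranges over simple ban processes that are independent of $T$ and use only integers greater than $m$. Let $q$ be the supremum of $q(T,m,n)$ over all such triples. Fix a triple and a rational $q'$ with

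$$q(T^*,m^*,n^*)>q-\eta,\qquad q<q'<q+\eta.$$

These are finitely many data, and we need not find them effectively.

For each $e>m^*$, run the construction with $T^0=T^*\cup\{e\}$ and

$$M_j=1,\qquad\delta_j=\frac1{2\lceil j^{1/k}\rceil}.\tag{6}$$

In step 1, search for an option $B^{j,1}$ and a time $N_j\ge j$ such that

$$\mu^k_{T^{j-1}\cup B^{j,1}}(S_{j,N_j})<q'.\tag{7}$$

They exist because $q(T^{j-1},m_{j-1},j)\le q<q'$ and $S_{j,N}$ decreases to $S_j$. Condition (7) is decidable. Take for $b_j$ the least number above $m_{j-1}$ that bounds the integers used by the option. Call the resulting source $\mu^{(e)}$.

By Lemma 1(c), an index of $\mu^{(e)}$ is computable from $e$. The recursion theorem gives infinitely many $e>m^*$ that are themselves indices of $\mu^{(e)}$. For these $e$, Lemma 2 gives $\mu^{(e)}\in\mathcal C_{k+1}\cap\mathcal P$, since $\sum_j\delta_j^{k+1}<\infty$ and $\delta_j\to0$.

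These sources are distinct, because $\ell(\mu^{(e)})=e$. The learner has only finitely many possible guesses at time $n^*$. So we can fix one of these sources, $\mu$, of which none of those guesses is an index. On $S_{n^*}$ the learner therefore converges to a wrong answer.

*Claim 1.* $\mu^k(S_{n^*})\ge q-\eta$.

Each $T^j$ is the union of $T^*$ and an independent simple process using only integers above $m^*$. Hence $\mu_{T^j}^k(S_{n^*,N})>q-\eta$ for all $j$ and all $N\ge n^*$. Let $j\to\infty$, using Lemma 1(c), and then let $N\to\infty$.

*Claim 2.* The guesses of $\Lambda$ converge with $\mu^k$-probability at most $q'$.

Take $k$ independent copies of the construction. Let $D_j$ be the event that the $k$ copies of $X^{j,1}$ form a tuple outside $S_{j,N_j}$. By (7), $\Pr(D_j)>1-q'$.

Let $\mathcal F_j$ be generated by all copies of $U$, of $T^0$, of all the options, and of $Z^1,\ldots,Z^j$. Then $D_j\in\mathcal F_{j-1}$, while $H_j$ belongs to $\mathcal F_j$ and is independent of $\mathcal F_{j-1}$. By Lévy's lemma, infinitely many $D_j\cap H_j$ occur almost surely on the event

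$$R=\Big\{\sum_j\delta_j^k\mathbf 1_{D_j}=\infty\Big\}.$$

Consider the ratios $\sum_{j\le J}\delta_j^k\mathbf 1_{D_j}\big/\sum_{j\le J}\delta_j^k$. They lie in $[0,1]$ and have expectations greater than $1-q'$. They tend to zero outside $R$, because $\sum_j\delta_j^k=\infty$. By bounded convergence, $\Pr(R)\ge1-q'$.

Almost surely, $G_j$ holds in all $k$ copies for all large $j$. For such $j$, Lemma 1(b) shows that on $D_j\cap H_j$ the learner changes its guess on the actual data between times $j$ and $N_j$. So it changes its guess infinitely often with probability at least $1-q'$. This proves Claim 2.

The success event and $S_{n^*}$ are disjoint subsets of the convergence event. Hence success has probability at most $q'-(q-\eta)<\epsilon$. ∎

Theorem 2 follows from the next lemma.

**Lemma 3.** *Let $k$ be finite, and let the $k$-learner $\Lambda$ identify every basic source in probability. For any parameters $(M_j,\delta_j)$ as in Appendix B, the construction can be carried out so that $\mu$ is self-describing and*

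$$\Pr(H_j\text{ occurs and the guess at time }N_j\text{ is an index of }\mu)\le(2k+1)2^{-j}.$$

*Proof.* Say that a program *excludes* $s$ if on input $(w_s,s+5)$ it halts with a value at most $2^{-s-5}$. This is a c.e. property. Every index of a source with exception $s$ excludes $s$. No index of a source giving $w_s$ probability at least $2^{-s-3}$ does so.

Start with the constant process $T^0=\{e\}$. At stage $j$, use the recursion theorem to compute distinct numbers $e_{j,1},\ldots,e_{j,M_j}>m_{j-1}$ such that $e_{j,i}$ is an index of

$$\nu_{j,i}=\mu_{T^{j-1}\cup\{e_{j,i}\}}.$$

These are basic sources. Take the constant options $B^{j,i}=\{e_{j,i}\}$, and put $b_j=\max_i e_{j,i}$.

By the hypothesis on $\Lambda$, every sufficiently large $N$ has the following property: for each $i$, with $\nu_{j,i}^k$-probability greater than $1-2^{-j}$, the guess at time $N$ excludes $e_{j,i}$. The property is c.e., so we can find such an $N_j\ge j$.

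Every stage terminates for every $e\ge1$, uniformly in $e$. Another application of the recursion theorem gives an $e$ that is an index of the resulting source $\mu$. By Lemma 1(a), $\mu$ is self-describing, and no index of $\mu$ excludes any $e_{j,i}$.

Suppose that all copies of $Z^j_0$ equal $i\ge1$, that $G_j$ holds in all copies, and that the guess at time $N_j$ is correct. By Lemma 1(b), the guess on the copies of $X^{j,i}$ then fails to exclude $e_{j,i}$. As $X^{j,i}$ is independent of $Z^j$, these events have total probability at most $M_j\delta_j^k2^{-j}\le2^{-j}$. Failure of $G_j$ in some copy adds at most $k2^{1-j}$. ∎

**Proof of Theorem 2.** A learner for either class identifies all basic sources in probability, so Lemma 3 applies to it.

(i) Take $k=1$, $M_j=2^j$ and $\delta_j=2^{-j}$. Since $\sum_jM_j\delta_j^2<\infty$, Lemma 2(a) gives $\mu\in\mathcal C_2$. But $\Pr(H_j)=1$, so the probability of a correct guess at time $N_j$ tends to zero.

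(ii) Take $M_j=1$ and $\delta_j=\frac12$. Lemma 2(c) gives $\mu\in\mathcal C_\infty$. The guess at time $N_j$ is wrong with probability at least $2^{-k}-(2k+1)2^{-j}$, which does not tend to zero. ∎

For Theorem 3 we need the inequality mentioned in the abstract. Recall definitions (1) and (2).

**Lemma 4.** *Let $x$ and $y$ be independent sequences from a source $\mu$, and let $0<\epsilon<1$.*

(a) *At every time $n\ge2$, the distribution $F_\tau(x)$ is $\epsilon$-plausible for $\mu$ with probability at least $1-\epsilon$.*

(b) *Almost surely, $\tau\to\infty$ as $n\to\infty$.*

(c) *If $F$ on $L^t$ is $\epsilon$-plausible, then $F^k(E)\le\epsilon^{-k}\mu_t^k(E)+k/t$ for all $E\subseteq(L^t)^k$.*

*Proof.* (a) Fix $x$. For $1\le t\le h$, put $V_t=\{y:\tau(x,y)\ge t\}$ and $p_t=\mu(V_t)$.

For $t\le u$, the distribution $F_t$ is a marginal of $F_u$, and taking marginals does not increase the distance. Therefore every $y\in V_t$ satisfies $\|F_t(x)-F_t(y)\|\le1/t$. By stationarity, the expectation of $F_t(y)(E)$ is $\mu_t(E)$. Integrating over $V_t$ gives

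$$p_t\,F_t(x)(E)\le\int_{V_t}\big(F_t(y)(E)+1/t\big)\,d\mu(y)\le\mu_t(E)+p_t/t.$$

So $F_t(x)$ is $\epsilon$-plausible whenever $p_t\ge\epsilon$.

If $p_t\ge\epsilon$ for all $t$, there is nothing more to prove for this $x$. Otherwise let $t_0$ be least with $p_{t_0}<\epsilon$. Then $F_\tau(x)$ can be implausible only if $\tau\ge t_0$, and the $y$ for which this holds have measure $p_{t_0}<\epsilon$. Now integrate over $x$.

(b) Fix $t$. By the ergodic theorem, $F_t(x)$ and $F_t(y)$ almost surely converge pointwise to $\mu_t$. For probability distributions on a countable set, this implies convergence in $\|\cdot\|$. Hence $\tau\ge t$ for all large $n$.

(c) Let $F'=\min(F,\mu_t/\epsilon)$ pointwise. Applying (2) to the set where $F>\mu_t/\epsilon$ shows that $F'$ has total mass at least $1-1/t$. So the nonnegative measure $F^k-(F')^k$ has mass at most $k/t$, while $(F')^k\le\epsilon^{-k}\mu_t^k$. ∎

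**Proof of Theorem 3.** Let $\Lambda$ be the given learner. At time $n\ge2$, compute the distribution $Q$ of its guess on $k$ independent words drawn from $F_\tau(x)$. This distribution has finite support and rational weights.

If one program has weight greater than $\frac12$, output it. Otherwise output the following program. On input $(w,r)$, it runs all programs in the support of $Q$ in parallel on $(w,r+2)$. It waits until programs of total weight greater than $\frac12$ have returned values lying in an interval of length $2^{-r-1}$. It then returns one of these values.

Suppose that the indices of $\mu$ have total weight greater than $\frac12$. Then the wait ends, and any majority found includes an index of $\mu$. The value returned is within $2^{-r-1}+2^{-r-2}<2^{-r}$ of $\mu(w)$. In either case, then, our output is an index of $\mu$.

Now let $\Lambda$ identify $\mu$ in probability. Let $W_t\subseteq(L^t)^k$ be the set of inputs on which its guess is not an index of $\mu$, so that $\mu_t^k(W_t)\to0$. Given $0<\epsilon<1$, choose $t_1$ such that

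$$\epsilon^{-k}\mu_t^k(W_t)+k/t<\tfrac12\qquad\text{for all }t\ge t_1.$$

By Lemma 4(c), our output is correct whenever $\tau\ge t_1$ and $F_\tau(x)$ is $\epsilon$-plausible. By Lemma 4(a), the error probability is at most $\epsilon+\Pr(\tau<t_1)$. The last term tends to zero by Lemma 4(b). Since $\epsilon$ is arbitrary and the algorithm does not depend on it, the error probability tends to zero.

If $\Lambda$ converges in probability to a single index $e$, apply the same argument with $W_t$ the set of inputs on which the guess differs from $e$. ∎

**Proof of Corollary 1.** Drop from Definition 2 the requirement that $\ell(\mu)$ be an index. For (i) take the family corresponding to $\mathcal C_{k+1}\cap\mathcal P$, and for (ii) the one corresponding to $\mathcal C_2$. Split the family according to the parity of $\ell(\mu)$. The parities of the guesses of the learners in Definition 2 give the asserted consistent tests.

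Suppose that a test from $k$ sequences is consistent in probability, with $k=1$ in case (ii). Repeat the proof of Lemma 3 with $e=2$, with arbitrary distinct odd $e_{j,i}>m_{j-1}$, and with "answers odd" in place of "excludes $e_{j,i}$". No effective search or recursion theorem is needed. Lemmas 1 and 2 use computability only for the assertion about indices. We obtain a source for which the probability that $H_j$ occurs and the answer at time $N_j$ is correct is at most $(2k+1)2^{-j}$.

For (i), use the parameters (6). The source belongs to the family by Lemma 2. By the two Borel–Cantelli lemmas, almost surely infinitely many $H_j$ occur, and the test is wrong at all but finitely many of the corresponding times $N_j$. So it is not almost surely consistent.

For (ii), use $M_j=2^j$ and $\delta_j=2^{-j}$, and conclude as in Theorem 2(i). ∎

**Proof of Corollary 2.** Clearly (b) implies (a). If (c) holds, then $g_\tau(F_\tau(x))$ is consistent in probability by Lemma 4(a) and (b), so (b) holds.

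Assume (a) with $k$ sequences. For $F$ on $L^t$, let $Q$ be the distribution of the estimate at time $t$ under $F^k$. Let $\rho(z)$ be the infimum of the radii of balls about $z$ that have $Q$-mass greater than $\frac12$. Choose $g_t(F)$ with $\rho(g_t(F))<\inf_z\rho(z)+1/t$.

Fix $\mu$ and $\epsilon,\eta>0$. By Lemma 4(c), for all large $t$ and all $\epsilon$-plausible $F$, the ball of radius $\eta$ about $f(\mu)$ has $Q$-mass greater than $\frac12$. So does the ball of radius $\eta+1/t$ about $g_t(F)$. The two balls meet, and therefore $g_t(F)$ is within $2\eta+1/t$ of $f(\mu)$. This proves (c). ∎
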